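# When Can a Globally Stable Model Be Perfectly Simulated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes the classes of stable Markov models whose stationary distributions can be sampled exactly by one self-terminating algorithm. The state space is locally compact and separable. The law of motion is almost surely continuous at each state and can be evaluated with error bounds. The algorithm sees independent shocks, and must reveal one exactly stationary point to any requested precision. In this setting, a class of globally stable models admits such an algorithm if and only if one can simulate a number that stochastically dominates the stationary distance from the origin. On a compact state space, uniqueness of the stationary distribution is therefore enough. No irreducibility, minorization, monotonicity, contraction or rate of convergence is needed. For Lipschitz models on a cube whose kernels contract geometrically, $k$ digits require $O(k)$ shocks on average, although the arithmetic cost can be far larger.

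*Journal of Economic Literature Classification:* C15, C61, C63

*Keywords:* Stationarity, perfect sampling, coupling from the past, unique ergodicity

## 1. Introduction

The long-run predictions of a stochastic economy are usually obtained by simulating it. Theory supports this practice with a stability theorem, which says that the distribution of the state converges to a unique limit. Such theorems often give no rate, and the convergence is often only weak. They do not tell the user when to stop.

Nishimura and Stachurski (2010) removed this difficulty for models which forget their state on some set, and which can be driven into that set from everywhere by a finite run of shocks. They used the coupling from the past (CFTP) method of Propp and Wilson (1996). They also noted that their assumptions generally fail for the neoclassical growth model, and left a more general theory open. The underlying question is how much must be added to stability before exact sampling becomes possible.

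We answer this question for models on locally compact state spaces whose law of motion is almost surely continuous at each state and can be evaluated with error bounds. A class of such models, all stable, has a perfect sampler if and only if one can simulate a stochastic upper bound on the size of the stationary state (theorem 2.1). A known moment bound suffices. On a compact space nothing need be added: a single algorithm succeeds with probability one when the stationary distribution is unique, and with probability zero otherwise (theorem 3.1).

The sampler reveals an exactly stationary point to any precision, each level of precision being reached in finite time. Output of this kind is often called $\varepsilon$-strong (Beskos, Peluchetti and Roberts, 2012; see also Blanchet and Chen, 2015). It is the most that can be required in this generality. When a suitable transition density is available, the point itself can be returned in finite time.

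For finite irreducible chains, universal samplers go back to Asmussen, Glynn and Thorisson (1992), Lovász and Winkler (1995) and Propp and Wilson (1998). The general state theory relies on more structure. Foss and Tweedie (1998) and Athreya and Stenflo (2003) treat uniformly ergodic chains. Corcoran and Tweedie (2001), Kendall (2004) and Connor and Kendall (2007) combine small sets with a dominating process. Flegal and Herbei (2012) use explicit drift and minorization constants. All of these chains are irreducible, and Glynn and Rhee (2014) argue that irreducibility is essentially forced when the output is a state visited by a simulated path. Our output is not of that form. We need no small set, and the dominating process is replaced by a single random number that is not coupled to the model.

The method applies CFTP to distributions in place of points. Individual paths need never approach one another, even in uniformly ergodic autoregressions (Doukhan and Truquet, 2026). We therefore draw several shocks at each past date and divide probability mass among them. With suitably many shocks, all initial distributions are carried to the same random limit, and the mean of that limit is exactly the stationary distribution.

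Several ingredients are borrowed. The martingale in lemma 3.1 is that of Furstenberg (1963). On finite spaces, the collapse of products of random averaging operators is familiar from consensus theory (Tahbaz-Salehi and Jadbabaie, 2008). Comparing a uniform variate with random bounds follows Łatuszyński et al. (2011). Galatolo, Hoyrup and Rojas (2011) use compactness to show that a uniquely ergodic computable map has a computable invariant measure. Their reasoning would handle compact state spaces if integrals over the shock could be computed with guaranteed error. Here the shock can only be sampled, so no finite run gives such guarantees.

The main result concerns what is possible, and we do not claim that the general algorithm is fast. We bound the number of shocks only for Lipschitz models with geometrically contracting kernels. As in Nishimura and Stachurski (2010), any prices entering the law of motion are taken as given.

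Section 2 states the main theorem, and section 3 proves it. Section 4 gives applications. Section 5 shows what goes wrong when the requirements are changed, and section 6 concludes.

## 2. Formulation of the Problem

Let $\mathbb X$ be a metric space in which closed balls are compact. Every locally compact separable metrizable space has such a metric. On $(0,\infty)$, for example, one can use $|\log x-\log y|$. Fix an origin $o$ and let $|x|$ be the distance from $x$ to $o$. For a measure $\psi$, we write $\psi(g):=\int g\,d\psi$, and $h\psi$ for the measure with density $h$ relative to $\psi$. Convergence of probability measures is weak convergence.

The state follows the stochastic recursive sequence

$$X_{t+1}=F(X_t,U_{t+1})=:F_{U_{t+1}}(X_t),$$

where $F$ is jointly measurable and the shocks are IID with distribution $\nu$. Its kernel is given by $Qg(x):=\int g(F_u(x))\,\nu(du)$.

A *cell* is a closed ball, specified by a center in a fixed countable dense set and a positive rational radius. We count $\mathbb X$ as a further cell, of infinite radius. For cells $A_n$, the notation $A_n\to x$ means that the centers converge to $x$ and the radii to zero.

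**Assumption 2.1.** The model comes with an *enclosure routine*, which assigns to each cell $A$ and shock $u$ a cell $F[A,u]\supset F_u(A)$, measurably in $u$. For each $x\in\mathbb X$ and $\nu$-almost every $u$,

$$F[A_n,u]\to F_u(x)\quad\text{whenever}\quad A_n\to x.\tag{1}$$

This is the usual requirement of interval arithmetic. The exceptional set of shocks may depend on $x$, so every map $F_u$ may have jumps. As there are countably many cells, the set of pairs $(x,u)$ satisfying (1) is measurable. Condition (1) makes $F_u$ continuous at $x$. Hence $Q$ is Feller: it preserves bounded continuous functions.

**Assumption 2.2.** There is a probability measure $\psi^*$ such that $t^{-1}\sum_{s=1}^tQ^s(x,\cdot)\to\psi^*$ for every $x\in\mathbb X$.

For a Feller kernel, $\psi^*$ is then the unique stationary distribution. Assumption 2.2 is weaker than global stability, which requires $Q^t(x,\cdot)\to\psi^*$. When $\mathbb X$ is compact it is equivalent to uniqueness, because every limit point of the averages is stationary.

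A *procedure* operates in steps. At each step, as a measurable function of what it has seen, it draws a shock, draws a uniform variate, calls the enclosure routine at a shock already drawn, or prints an output. It knows the geometry of $\mathbb X$ but receives no other information about the model. Let $\mathscr C$ be a class of models on $\mathbb X$, each with a unique stationary distribution.

**Definition 2.1.** A *perfect sampler* for $\mathscr C$ is a procedure which, for every model in $\mathscr C$, almost surely prints an infinite sequence of cells $B_1,B_2,\ldots$ with the following properties. The radius of $B_k$ is at most $2^{-k}$, the cells have a common point $Y$, and $Y$ has distribution $\psi^*$.

For example, if $V$ is an independent uniform variate and $\varphi\colon\mathbb X\to[0,1]$ is a known Lipschitz function, then $\mathbb 1\{V<\varphi(Y)\}$ is determined in finite time and has mean exactly $\psi^*(\varphi)$. Separate runs give IID draws.

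**Definition 2.2.** A *dominator* for $\mathscr C$ is a procedure which, for every model in $\mathscr C$, almost surely halts and returns an $R\in\mathbb N$ such that

$$\mathbf P\{R\ge r\}\ge\psi^*\{x:|x|\ge r\}\qquad(r\ge0).$$

**Theorem 2.1.** *Let $\mathscr C$ be any class of models satisfying assumptions 2.1 and 2.2. Then $\mathscr C$ has a perfect sampler if and only if it has a dominator. The sampler can be taken to depend on $\mathscr C$ only through calls to the dominator.*

Necessity is immediate. If $c$ is the center of $B_1$, then $R:=\lceil |c|+1\rceil\ge|Y|$. Sufficiency is proved in section 3.

**Example 2.1.** If $\mathbb X$ is compact, a constant is a dominator. If a bound $\psi^*\{|x|\ge r\}\le\epsilon(r)$ with $\epsilon(r)\downarrow0$ is known, then $R$ can be drawn from a fixed distribution.

Such a bound follows from a drift inequality $QW\le\alpha W+b$ with known $\alpha\in(0,1)$, $b$ and $W\colon\mathbb X\to[0,\infty)$, where $W(x)\to\infty$ as $|x|\to\infty$. Indeed, for all $M$ and $t$,

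$$\psi^*(W\wedge M)\le\psi^*\big((\alpha^tW+b/(1-\alpha))\wedge M\big).$$

Hence $\psi^*(W)\le b/(1-\alpha)$, and Markov's inequality applies.

**Example 2.2.** In the replacement model of Rust (1987), mileage obeys $X_{t+1}=X_t\mathbb 1\{X_t\le\bar x\}+U_{t+1}$. Let $\nu$ be any atomless distribution on $(0,\infty)$. Relabel each state $x>\bar x$ as $x+1$, and take $\mathbb X=[0,\bar x]\cup[\bar x+1,\infty)$, with replacement on the second piece.

At each state, at most one value of the shock now produces a discontinuity, so assumption 2.1 holds. Replacements are regenerations with finite mean spacing, which gives assumption 2.2. The variable $R:=\lceil\bar x+1+U\rceil$ is a dominator, although nothing is known about the tail of $\nu$.

## 3. Perfect Sampling

In sections 3.1 and 3.2 we impose assumption 2.1 and suppose that $F$ takes values in a known closed ball $K$. This includes the case of compact $\mathbb X=K$. Stationary distributions then exist and are supported on $K$. Uniqueness is assumed only where stated.

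### 3.1. A reversed process of distributions

Let $(U_{t,i})_{t,i\ge1}$ be IID with distribution $\nu$. Let $\mathscr F_t$ be generated by the first $t$ rows, together with any auxiliary randomness independent of the array. A *schedule* is a sequence of positive integers $N_t$, each $\mathscr F_{t-1}$-measurable. Define

$$M_tg(x):=\frac12g(x)+\frac1{2N_t}\sum_{i=1}^{N_t}g(F(x,U_{t,i})),\qquad Pg:=\frac{g+Qg}2.\tag{2}$$

Thus $M_t$ has conditional mean $P$, and $P$ has the same stationary distributions as $Q$. We allow a schedule to end, in which case all later $M_t$ are the identity.

Given a function $\varphi$, set $\varphi_0:=\varphi$ and $\varphi_t:=M_t\varphi_{t-1}$. Then $\varphi_t(x)$ is a weighted average of terms $\varphi(G_1\circ\cdots\circ G_t(x))$, where each $G_s$ is the identity or one of the maps drawn at step $s$. As in CFTP, new shocks act furthest in the past.

**Lemma 3.1.** *For every schedule and every stationary distribution $\psi$, there is a random probability measure $\mu$ on $K$ with $\mathbf E\mu=\psi$ such that, almost surely,*

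$$\inf_K\varphi_t\le\mu(\varphi)\le\sup_K\varphi_t\qquad\text{for all }t\text{ and all }\varphi\in C(K).$$

PROOF. The formula $\mu_t(\varphi):=\psi(\varphi_t)$ defines a probability measure on $K$. Since $\psi P=\psi$, the sequence $\mu_t(\varphi)$ is a bounded martingale with mean $\psi(\varphi)$. Apply the martingale convergence theorem to a countable dense subset of $C(K)$. By compactness, $\mu_t$ converges almost surely to a probability measure $\mu$, and $\mathbf E\mu=\psi$. For $s\ge t$, each value of $\varphi_s$ on $K$ is an average of values of $\varphi_t$ on $K$. The inequalities therefore hold for $\mu_s$, and pass to the limit. ∎

The bounds in lemma 3.1 do not involve $\psi$. We now replace them with bounds that take finitely many operations.

A *test function* is a function $\varphi\colon\mathbb X\to[0,1]$ with a given Lipschitz constant $\ell$. For a cell $A$ with center $c$ and radius $s$, let $\varphi^\pm[A]$ be $\varphi(c)\pm\ell s$, truncated to $[0,1]$. For the infinite cell, let $\varphi^-:=0$ and $\varphi^+:=1$. The operators $M_t$ and $P$ act on functions of cells when $F(x,u)$ is replaced by $F[A,u]$. Set $\varphi^\pm_t:=M_t\cdots M_1\varphi^\pm$. By induction,

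$$\varphi_t^-[A]\le\varphi_t(x)\le\varphi_t^+[A]\qquad(x\in A).$$

For each $m$, fix a finite cover $\mathscr A_m$ of $K$ by cells which meet $K$ and have radius at most $1/m$. By lemma 3.1, the *bracket*

$$I_{t,m}(\varphi):=\Big[\min_{A\in\mathscr A_m}\varphi_t^-[A],\ \max_{A\in\mathscr A_m}\varphi_t^+[A]\Big]\tag{3}$$

contains $\mu(\varphi)$.

Shrinking brackets allow us to draw from $\mu$. For each $k$, choose finitely many nonnegative Lipschitz functions $e_{k,i}$ whose sum is at most one, and equals one on $K$. Choose them so that $e_{k,i}$ vanishes outside a cell $B_{k,i}$ of radius $2^{-k}$. For a word $w=(w_1,\ldots,w_k)$, put

$$e_w:=\prod_{j=1}^ke_{j,w_j},\qquad H_w:=\sum_{w'\le w}e_{w'},$$

where the sum runs over words of length $k$ in lexicographic order. Each $H_w$ is a test function.

Let $V$ be uniform on $(0,1)$ and independent of everything else. The intervals $(\mu(H_w)-\mu(e_w),\mu(H_w))$ form, up to endpoints, a refining sequence of partitions of $(0,1)$. Almost surely, $V$ therefore selects an infinite word $(W_1,W_2,\ldots)$.

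**Lemma 3.2.** *Almost surely, the cells $B_{k,W_k}$ have a common point $Y$, and $Y$ has distribution $\psi$. If the brackets of every $H_w$ shrink to a point along a sequence of computations, then almost surely each $W_k$ is determined after finitely many of them.*

PROOF. Given $\mu$, the word begins with $w$ with probability $\mu(e_w)$. The same law results if we draw $Y'$ from $\mu$ and then choose the letters independently, with probabilities $e_{k,i}(Y')$. In that construction every chosen cell contains $Y'$, which is the limit of their centers. Hence $Y$ exists and has conditional distribution $\mu$. Its distribution is $\mathbf E\mu=\psi$.

Almost surely $V$ differs from every $\mu(H_w)$. It therefore eventually lies outside the brackets of all words of length $k$. The first such word whose bracket is to the right of $V$ is $(W_1,\ldots,W_k)$. ∎

### 3.2. Making the brackets shrink

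We need a schedule that works without knowledge of any rate of convergence or modulus of continuity. The next lemma shows that an exact averaging step, repeated often enough, would close the current bracket.

**Lemma 3.3.** *Suppose that the stationary distribution $\psi^*$ is unique. Fix a schedule and a test function $\varphi$, and let*

$$\Delta_t(n,m):=\max_{A\in\mathscr A_m}P^n\varphi_t^+[A]-\min_{A\in\mathscr A_m}P^n\varphi_t^-[A].$$

*Almost surely, for every $t$, we have $\lim_{n}\limsup_{m}\Delta_t(n,m)=0$.*

PROOF. *Step 1.* We claim that

$$P^n(x_n,\cdot)\to\psi^*\quad\text{for every sequence }(x_n)\subset K.\tag{4}$$

The kernel $P^n$ is a mixture of powers of $Q$ with binomial$(n,1/2)$ weights. The total variation distance between these weights for $n$ and for $n+1$ tends to zero. Thus $\lambda_n:=P^n(x_n,\cdot)$ satisfies $\|\lambda_nP-\lambda_n\|_{TV}\to0$. By the Feller property every limit point of $(\lambda_n)$ is stationary. Compactness and uniqueness give (4).

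*Step 2.* For a $[0,1]$-valued function $g$ of cells, let $g_*(x):=\liminf_{A\to x}g[A]$. This function is lower semicontinuous. Fatou's lemma and (1) give $(Pg)_*\ge P(g_*)$, and hence $(P^ng)_*\ge P^n(g_*)$. Any sequence of cells $A_m\in\mathscr A_m$ with $m\to\infty$ has a subsequence converging to a point of $K$. Therefore

$$\liminf_m\min_{A\in\mathscr A_m}P^ng[A]\ge\inf_KP^n(g_*).$$

By (4) and the portmanteau theorem, the lower limit of the right side as $n\to\infty$ is at least $\psi^*(g_*)$.

*Step 3.* Call $x$ *regular at $t$* if $\varphi_t^\pm[A_n]\to\varphi_t(x)$ whenever $A_n\to x$. Let $E_t$ be the set of other points. Then $E_0$ is empty. A point $x\notin E_{t-1}$ is regular at $t$ provided that, for each $i\le N_t$, the pair $(x,U_{t,i})$ satisfies (1) and $F(x,U_{t,i})\notin E_{t-1}$. Fubini's theorem and stationarity give

$$\mathbf E[\psi^*(E_t)\mid\mathscr F_{t-1}]\le(1+N_t)\,\psi^*(E_{t-1}).$$

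So almost surely $\psi^*(E_t)=0$ for all $t$.

Now apply step 2 to $\varphi_t^-$ and to $1-\varphi_t^+$. By step 3, the corresponding values of $\psi^*(g_*)$ are $\psi^*(\varphi_t)$ and $1-\psi^*(\varphi_t)$. Since $\Delta_t\ge0$, the claim follows. ∎

An *$(n,N)$-block* consists of $n$ consecutive steps of the form (2), each with $N$ fresh shocks.

**Lemma 3.4.** *Let $g$ be a $[0,1]$-valued function of cells, and let $g_n$ result from applying an independent $(n,N)$-block to it. For every cell $A$,*

$$\mathbf E\big(g_n[A]-P^ng[A]\big)^2\le\frac n{16N}.$$

PROOF. Number the steps $1,\ldots,n$ and let $g_s$ be the intermediate functions. Then

$$g_n-P^ng=\sum_{s=1}^nP^{n-s}(M_s-P)g_{s-1}.$$

At each cell, $(M_s-P)g_{s-1}$ has conditional mean zero and conditional variance at most $1/(16N)$. By Jensen's inequality, the same holds after applying $P^{n-s}$. The terms are martingale differences, so their second moments add. ∎

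Lemma 3.3 does not say which $n$ and $m$ are large enough. We find them by trial. The successful trial must then be discarded, since keeping shocks because they gave a narrow bracket would destroy the martingale property.

Enumerate the functions $H_w$, and let $\Phi_j$ contain the first $j$ of them. Let $(n_i,m_i)_{i\ge1}$ list every pair of positive integers infinitely often.

```
draw V uniformly on (0,1), and start with no steps;
for stage j = 1, 2, ... do
    for i = 1, 2, ... do
        set N ← 2^(i+j) · j^3 · n_i · (number of cells in cover m_i);
        tentatively append a fresh (n_i, N)-block;
        compute the brackets (3) for Φ_j, using cover m_i;
        discard the block;
        if all these brackets had length ≤ 3/j then break;
    end
    permanently append a new, independent (n_i, N)-block;
    compute the brackets (3) for Φ_j, using cover m_i;
    print any further cells that they determine, as in lemma 3.2;
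end
```

**Algorithm 1:** Perfect sampling when $F$ takes values in a known ball

**Theorem 3.1.** *Let assumption 2.1 hold and let $F$ take values in $K$. If the stationary distribution is unique, then algorithm 1 is a perfect sampler. Otherwise it almost surely prints only finitely many cells.*

PROOF. Regard the trial shocks as auxiliary randomness. The size of each permanent block is fixed before its shocks are drawn. The permanent steps therefore form a schedule, which ends if some stage does not. This schedule does not depend on $V$.

Suppose that $\psi^*$ is unique. A block with index $i$ in stage $j$ produces $2j|\mathscr A_{m_i}|$ upper and lower values. Call it *accurate* if each is within $1/j$ of its conditional mean given the past. By lemma 3.4 and Chebyshev's inequality, it is inaccurate with conditional probability at most

$$2j|\mathscr A_{m_i}|\cdot\frac{j^2n_i}{16N}=2^{-i-j-3}.$$

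For an accurate block appended at time $t$, the length of each bracket is within $2/j$ of the corresponding $\Delta_t(n_i,m_i)$.

By lemma 3.3, some pair $(n,m)$ has $\Delta_t(n,m)\le1/j$ for all functions in $\Phi_j$. That pair is listed infinitely often, and any accurate trial of it succeeds. Hence each stage ends almost surely.

With probability at least $1-2^{-j}$, all blocks in stage $j$ are accurate. The selected pair then has $\Delta_t\le5/j$, and the permanent brackets have length at most $7/j$. By the Borel–Cantelli lemma, this holds for all large $j$. Lemma 3.2 proves the first claim.

Suppose instead that there are two stationary distributions, with difference $\sigma$. From $\sigma Q=\sigma$ we get $\sigma^\pm\le\sigma^\pm Q$, and equality holds because the masses agree. After normalizing, we have two mutually singular stationary distributions. Lemmas 3.1 and 3.2 apply to both, with the same shocks and the same $V$. They give points $Y$ and $Y'$ with mutually singular laws, so $Y\ne Y'$ almost surely. Every printed cell contains both points. Only finitely many can therefore be printed. ∎

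### 3.3. Unbounded state spaces

We now impose assumptions 2.1 and 2.2 and drop the restriction on the range of $F$. For $r\in\mathbb N$, let

$$h_r(x):=\min\{1,(r+1-|x|)^+\},\qquad a(r):=\psi^*(h_r),\qquad\psi_r:=\frac{h_r\psi^*}{a(r)},$$

the last being defined when $a(r)>0$. These localized distributions can be sampled without any information on the tail. The proof uses the classical device of observing the chain at randomly accepted dates (see Neveu, 1972).

**Proposition 3.1.** *There is a procedure which, given any $r$ with $a(r)>0$, samples from $\psi_r$ in the sense of definition 2.1.*

PROOF. Write $h=h_r$ and $a=a(r)$. Run the model from $x$, draw independent uniforms $V_1,V_2,\ldots$, and let

$$\tau:=\min\{t\ge1:V_t<h(X_t)\}.$$

By assumption 2.2, $\mathbf P_x\{\tau<\infty\}\ge\sup_{t\ge1}Q^th(x)\ge a$ for every $x$. The Markov property then gives $\mathbf P_x\{\tau=\infty\}\le(1-a)\mathbf P_x\{\tau>t\}$. Letting $t\to\infty$ shows that $\tau$ is almost surely finite.

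Define an *induced model* whose shock is the sequence $(U_t,V_t)_{t\ge1}$. It sends $x$ to $X_\tau$, or to $o$ if $\tau=\infty$. Its values lie in the ball of radius $r+1$ about $o$. By theorem 3.1, it suffices to verify assumption 2.1 for this model and to show that $\psi_r$ is its only stationary distribution.

*Enclosures.* Given a cell $A_0$ of radius $s$, compute $A_t:=F[A_{t-1},U_t]$ for $1\le t\le1/s$. Return $A_t$ if, for some such $t$,

$$V_t<h^-[A_t]\quad\text{and}\quad V_i>h^+[A_i]\quad(1\le i<t).$$

Otherwise return the infinite cell. This is a valid enclosure. It reads only finitely many coordinates of the shock, which can be drawn as needed and stored.

Fix $x$. Almost surely, $\tau<\infty$, no $V_t$ equals $h(X_t)$, and every pair $(X_{t-1},U_t)$ satisfies (1). On this event, $A_0\to x$ implies $A_t\to X_t$ for all $t\le\tau$. The routine then eventually returns $A_\tau$, which converges to $X_\tau$.

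*Stationarity.* For a finite measure $\lambda$, let

$$T\lambda:=((1-h)\lambda)Q,\qquad\eta_\lambda:=\sum_{n\ge0}T^n(\lambda Q).$$

The induced kernel sends $\lambda$ to $h\eta_\lambda$. Iterating the identity $\psi^*=(h\psi^*)Q+T\psi^*$ gives $\psi^*=\eta_{h\psi^*}$, since $T^n\psi^*$ has mass at most $\mathbf P_{\psi^*}\{\tau\ge n\}\to0$. Multiplying by $h$ shows that $\psi_r$ is stationary.

*Uniqueness.* Let $\lambda$ be any stationary distribution of the induced model, so that $h\eta_\lambda=\lambda$. The measure $\eta_\lambda$, which we do not assume to be finite, satisfies

$$\eta_\lambda Q=\lambda Q+T\eta_\lambda=\eta_\lambda.$$

Since $\lambda\le\eta_\lambda$, we get $\lambda Q^t\le\eta_\lambda$ for all $t$. Hence $(\lambda Q^t)(hg)\le\lambda(g)$ for every bounded continuous $g\ge0$. Averaging over $t$ and using assumption 2.2 yields $h\psi^*\le\lambda$.

Thus all stationary distributions of the induced model dominate one nonzero measure, and no two are mutually singular. As in the proof of theorem 3.1, there can be only one. ∎

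It remains to assemble $\psi^*$ from these pieces, whose weights are unknown. A *$p$-coin* is a procedure that halts almost surely and returns one with probability $p$ and zero otherwise. We use the linear Bernoulli factory (Keane and O'Brien, 1994; Huber, 2016, theorem 1):

> For each known $c>1$, there is an algorithm that produces a $cp$-coin from almost surely finitely many independent flips of a $p$-coin, for every unknown $p\in[0,1/(2c)]$.

Put $\kappa_j:=2(j+1)^2$.

**Lemma 3.5.** *Suppose that a $p_j$-coin is available for each $j\ge1$, where $p_j\le1/\kappa_j$. Then one can generate, in almost surely finite time, an integer $J\ge0$ with*

$$\mathbf P\{J\le j\}=\prod_{i>j}(1-p_i).$$

PROOF. Select each $j\ge1$ independently with probability $(j+1)^{-2}$. The largest selected index, taken to be zero if there is none, is at most $j$ with probability

$$\prod_{i>j}\big(1-(i+1)^{-2}\big)=\frac{j+1}{j+2}.$$

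We can therefore generate the whole selected set by drawing this index first and then deciding the smaller ones. Retain each selected $j$ with probability $(j+1)^2p_j\le1/2$, using the factory. Indices are then retained independently with probabilities $p_j$. Let $J$ be the largest retained index, or zero. ∎

PROOF OF THEOREM 2.1. Let $R_1,R_2,\ldots$ denote independent outputs of the dominator, drawn afresh at each use. Put $S_j:=\max\{R_1,\ldots,R_{\kappa_j}\}$.

The function $a$ is nondecreasing, and $a(r)\ge\psi^*\{|x|\le r\}$. Hence $a(R_1)$ stochastically dominates a uniform variate, and $a(S_j)$ dominates the maximum of $\kappa_j$ independent ones. In particular, $a(S_j)>0$ almost surely, and

$$\mathbf E\,a(S_j)\ge\frac{\kappa_j}{\kappa_j+1},\qquad\mathbf E\frac1{a(S_j)}\le\frac{\kappa_j}{\kappa_j-1}.\tag{5}$$

*Step 1: ratios of weights.* Let $r\le s$ and $a(r)>0$. Draw $Y$ from $\psi_s$ by proposition 3.1, and draw a uniform $V$. The event $Vh_s(Y)<h_r(Y)$ has probability $a(r)/a(s)$. Equality has probability zero, so finitely many cells decide the event. This gives an $a(r)/a(s)$-coin.

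*Step 2: the weights.* Fix $r$ with $a(r)>0$, and let

$$q_j:=\mathbf E\frac{a(r)}{a(r\vee S_j)}.$$

Step 1 gives a $q_j$-coin. By (5),

$$a(r)\le q_{j+1}\le q_j\le a(r)\frac{\kappa_j}{\kappa_j-1}.$$

Thus $q_j\to a(r)$, and $p_j:=1-q_{j+1}/q_j\le1/\kappa_j$.

To flip a $p_j$-coin, draw the pair $(S_j,S_{j+1})$ and flip an $a(r)/a(r\vee S_j)$-coin, repeating both operations until the coin shows one. Then flip an $a(r\vee S_j)/a(r\vee S_{j+1})$-coin for the accepted pair. It shows one with probability $q_{j+1}/q_j$, so its complement is a $p_j$-coin.

Lemma 3.5 now gives an event $\{J=0\}$ of probability $\prod_j(q_{j+1}/q_j)=a(r)/q_1$. Multiplying its indicator by an independent $q_1$-coin gives an $a(r)$-coin.

*Step 3: assembly.* Let $\bar h_j:=\mathbf Eh_{S_j}$ and $\bar a_j:=\psi^*(\bar h_j)$ for $j\ge1$, with $\bar h_0:=0$ and $\bar a_0:=0$. The functions $\bar h_j$ increase with $j$, and $\bar a_j\to1$ by (5).

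For $j\ge0$, define *experiment $j$* as follows. Draw $R_1,\ldots,R_{\kappa_{j+1}}$ and flip an $a(S_{j+1})$-coin, repeating until it shows one. Then draw $Y$ from $\psi_{S_{j+1}}$ and a uniform $V$. Call the outcome *marked* if $j=0$, or if $j\ge1$ and $Vh_{S_{j+1}}(Y)>h_{S_j}(Y)$. As in step 1, this is decided in finite time.

The coin cancels the normalizing constant of $\psi_{S_{j+1}}$. Consequently

$$\mathbf P\{\text{marked},\,Y\in dy\}=\frac{\bar h_{j+1}(y)-\bar h_j(y)}{\bar a_{j+1}}\,\psi^*(dy).\tag{6}$$

For $j\ge1$, the probability of a mark is $1-\bar a_j/\bar a_{j+1}$, which is at most $1/\kappa_j$ by (5). Apply lemma 3.5 to these coins. The product telescopes, giving $\mathbf P\{J\le j\}=\bar a_{j+1}$ and hence $\mathbf P\{J=j\}=\bar a_{j+1}-\bar a_j$.

Finally, repeat experiment $J$ with fresh randomness until the outcome is marked, and print the cells of its $Y$. This happens almost surely, since any value of $J$ with positive probability has a positive probability of a mark. By (6), the output has distribution

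$$\sum_{j\ge0}(\bar h_{j+1}-\bar h_j)\psi^*=\psi^*.\qquad∎$$

## 4. Applications

### 4.1. Optimal policies and stochastic growth

Suppose that $F(x,u)=f(x,g(x),u)$, where $f$ has enclosures that converge everywhere. Let $g(x)$ be the unique maximizer of a jointly continuous function $v(x,\cdot)$ over a compact box of actions. Suppose that $v$ can be bounded above and below on small sets, with a gap that vanishes with their diameter, uniformly on bounded sets. Value iteration with its error bound is the usual source of such estimates.

Assumption 2.1 then holds for the true policy. Given a cell $A$, divide the action box into cubes of comparable size and bound $v$ on the product of $A$ with each cube. Discard any cube whose upper bound is below the lower bound of another. The remaining cubes contain $g(A)$. As $A\to x$, every limit point of these cubes maximizes $v(x,\cdot)$, so they shrink to $g(x)$. The resulting sample carries no error from approximating the policy.

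For the strictly concave growth model, take $g$ to be the savings rate. Conditions for global stability are given by Brock and Mirman (1972) and Nishimura and Stachurski (2005), among others. Theorem 2.1 applies whenever the model is stable, its Bellman objective can be bounded as above, and a tail bound as in example 2.1 is known. The shocks may be discrete or singular. The same statement holds with several sectors and policies that are not monotone.

If a transition density is available, one more step turns the sequence of cells into a point.

**Corollary 4.1.** *Let $\mathscr C$ satisfy assumptions 2.1 and 2.2 and have a dominator. Suppose that the procedure can also evaluate a transition density $q(x,y)$, continuous in $x$ with a known modulus on each bounded set, for each $y$. Suppose that for each bounded cell $B$ it can evaluate, and sample in proportion to, an integrable function $\bar q_B\ge\sup_{x\in B}q(x,\cdot)$. Then it can return a point with distribution $\psi^*$ in almost surely finite time.*

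PROOF. Start a perfect sampler, with first cell $B_1$ and common point $Y$. Propose $Z$ in proportion to $\bar q_{B_1}$, draw a uniform $V$, and accept if $V\bar q_{B_1}(Z)<q(Y,Z)$. Repeat until acceptance, keeping the same $Y$. Ties have probability zero, so each test needs only finitely many cells. The accepted point has conditional distribution $Q(Y,\cdot)$, and hence distribution $\psi^*Q=\psi^*$. ∎

### 4.2. Lipschitz models

For Lipschitz models, the trials in algorithm 1 can be omitted. Let $\mathbb X=[0,1]^d$ with the maximum norm, and let cells have rational centers. Suppose that, for a known $L\ge1$,

$$\operatorname{radius}F[A,u]\le L\cdot\operatorname{radius}A\qquad\text{for all }A\text{ and }u.\tag{7}$$

Each $F_u$ is then $L$-Lipschitz, and (1) holds everywhere.

Take the $e_{k,i}$ to be the products of tent functions on the grid of spacing $2^{-k}$. In each coordinate, a tent overlaps at most five tents of the next level. After discarding words with $e_w\equiv0$, at most $5^{dk}$ words of length $k$ remain. The vector $(e_w(x))_w$ is a product of $dk$ probability vectors, and those of level $j$ are $2^{j+1}$-Lipschitz in $\ell^1$. Hence $H_w$ has Lipschitz constant at most $d\,2^{k+2}$.

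```
draw V uniformly on (0,1);
for t = 1, 2, ... do
    draw N_t shocks and append the step M_t;
    cover the cube by ⌈(2L)^t⌉^d equal subcubes;
    compute the brackets (3) for words of length at most t;
    print any further cells that they determine, as in lemma 3.2;
end
```

**Algorithm 2:** Perfect sampling with a fixed schedule

Let $T_k$ be the step at which $B_k$ is printed. To bound it, let $D(x,y)$ be either $\|x-y\|$ or $\mathbb 1\{x\ne y\}$. Say that $Q$ *contracts* with constants $C\ge1$ and $\gamma\in(0,1)$ if, for all $x$, $y$ and $n$, there is a coupling $(X,X')$ of $Q^n(x,\cdot)$ and $Q^n(y,\cdot)$ with

$$\mathbf ED(X,X')\le C(1-\gamma)^nD(x,y).\tag{8}$$

This implies uniqueness. With the second choice of $D$, it holds for every uniformly ergodic kernel. The algorithm does not use the coupling, and the maps $F_u$ may expand distances.

**Theorem 4.1.** *Let (7) hold on $[0,1]^d$.*

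*(a) If the stationary distribution is unique, then algorithm 2 with $N_t=t^4$ is a perfect sampler.*

*(b) If (8) holds, then algorithm 2 is a perfect sampler for every constant schedule*

$$N_t=N\ge128\,d\,C^2L^2\gamma^{-3}\log(3L),$$

*and*

$$\mathbf ET_k\le k+1+\frac8\gamma\big(1+\log(16Cd)+3dk\big).$$

*In particular, $B_k$ is printed after $O(k)$ shocks on average. Under (8), the schedule in (a), which does not use $C$ or $\gamma$, needs $O(k^5)$ shocks on average.*

PROOF. Fix a test function $\varphi$ with constant $\ell$, and let $I_t(\varphi)$ be its bracket at step $t$. Let $\mathscr G_t$ be the set of centers of the subcubes. It has at most $(3L)^{dt}$ elements. By (7),

$$|I_t(\varphi)|\le\max_{c,c'\in\mathscr G_t}|\varphi_t(c)-\varphi_t(c')|+2\ell\,2^{-t}.\tag{9}$$

With $\xi_t:=(M_t-P)\varphi_{t-1}$, we have, for $m\le t$,

$$\varphi_t=P^{t-m}\varphi_m+\sum_{s=m+1}^tP^{t-s}\xi_s.\tag{10}$$

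(a) Both $\varphi_t$ and $\xi_t$ are $\ell L^t$-Lipschitz. Hence $\|\xi_t\|_\infty\le\max_{\mathscr G_t}|\xi_t|+\ell2^{-t}$. Hoeffding's inequality, applied conditionally on $\mathscr F_{t-1}$, gives

$$\mathbf P\Big\{\max_{\mathscr G_t}|\xi_t|>t^{-5/4}\Big\}\le2(3L)^{dt}\exp(-8t^{3/2}).$$

These probabilities are summable, so $\sum_t\|\xi_t\|_\infty<\infty$ almost surely. For fixed $m$, (4) shows that $P^{t-m}\varphi_m$ converges uniformly to a constant. By (10),

$$\limsup_t\,(\sup\varphi_t-\inf\varphi_t)\le2\sum_{s>m}\|\xi_s\|_\infty.$$

Let $m\to\infty$, and apply (9) and lemma 3.2.

(b) Put $p:=8d\gamma^{-1}\log(3L)$, which exceeds two. For a bounded random function $g$, define

$$\langle g\rangle:=\sup_{x\ne y}\frac{\|g(x)-g(y)\|_p}{D(x,y)},$$

where $\|\cdot\|_p$ is the norm of $L^p(\mathbf P)$. Since $\|x-y\|\le D(x,y)\le1$, we have $\langle\varphi\rangle\le\ell$. Minkowski's integral inequality and (8) give $\langle Q^ng\rangle\le C(1-\gamma)^n\langle g\rangle$. Taking the binomial mixture,

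$$\langle P^ng\rangle\le C(1-\gamma/2)^n\langle g\rangle.$$

Fix $x\ne y$, and let $Z_i:=\varphi_{t-1}(F(x,U_{t,i}))-\varphi_{t-1}(F(y,U_{t,i}))$. The shock is independent of $\varphi_{t-1}$, and $D(F_u(x),F_u(y))\le L\,D(x,y)$. Hence $\|Z_i\|_p\le L\langle\varphi_{t-1}\rangle D(x,y)$. Given $\mathscr F_{t-1}$, the $Z_i$ are IID. Symmetrization and Khintchine's inequality yield

$$\Big\|\sum_i\big(Z_i-\mathbf E[Z_i\mid\mathscr F_{t-1}]\big)\Big\|_p\le2\sqrt p\,\Big\|\Big(\sum_iZ_i^2\Big)^{1/2}\Big\|_p\le2\sqrt{pN_t}\,\|Z_1\|_p.$$

Dividing by $2N_t$ gives $\langle\xi_t\rangle\le\delta_t\langle\varphi_{t-1}\rangle$, where $\delta_t:=L\sqrt{p/N_t}$. By (10) with $m=0$,

$$\langle\varphi_t\rangle\le b_t:=C\ell(1-\gamma/2)^t+C\sum_{s=1}^t(1-\gamma/2)^{t-s}\delta_s\langle\varphi_{s-1}\rangle.$$

Here $b_0=C\ell$ and

$$b_t\le(1-\gamma/2+C\delta_t)\,b_{t-1}.\tag{11}$$

The bound on $N$ says that $C\delta_t\le\gamma/4$. Thus $\langle\varphi_t\rangle\le C\ell e^{-\gamma t/4}$. By the choice of $p$,

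$$\mathbf E\max_{c\in\mathscr G_t}|\varphi_t(c)-\varphi_t(0)|\le(3L)^{dt/p}\langle\varphi_t\rangle\le C\ell e^{-\gamma t/8}.$$

Now (9) gives $\mathbf E|I_t(\varphi)|\le4C\ell e^{-\gamma t/8}$.

If $T_k>t\ge k$, then $V$ belongs to $I_t(H_w)$ for some word of length $k$. Since $V$ is independent of the brackets,

$$\mathbf P\{T_k>t\}\le16Cd\,(2\cdot5^d)^ke^{-\gamma t/8}\qquad(t\ge k).$$

Every cell is therefore printed, and lemma 3.2 identifies the law of the common point. Summing the tail probabilities, each capped at one, gives the bound on $\mathbf ET_k$.

When $N_t=t^4$, we have $C\delta_t\le\gamma/4$ for all but finitely many $t$. By (11), the same tail bound holds with a larger constant that does not depend on $k$. At most $T_k^5$ shocks are used, and $\mathbf ET_k^5=O(k^5)$. ∎

Theorem 4.1 counts shocks. Evaluating the brackets directly takes a number of operations that is exponential in both $d$ and $t$.

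## 5. Limits of Perfect Sampling

The next result shows that neither the form of the output nor the main hypotheses can be changed freely. Part (b) adapts an observation of Asmussen, Glynn and Thorisson (1992).

**Proposition 5.1.**

*(a) There are two models satisfying (7) and (8) for which no single procedure halts almost surely and returns a point with distribution $\psi^*$. Every perfect sampler for this pair uses at least $\lfloor(k-1)/2\rfloor$ shocks on average before printing $B_k$.*

*(b) There is a class of globally stable models satisfying assumption 2.1 that has no perfect sampler.*

*(c) On an unbounded space, assumption 2.2 cannot be replaced in theorem 2.1 by uniqueness of the stationary distribution.*

*(d) Theorem 2.1 fails on $[0,1]$ if, in place of shocks and enclosures, the procedure can only request independent draws from $Q(x,\cdot)$ at states of its choice.*

PROOF. Within each of (a), (b) and (c), the models share the same $F$ and the same enclosure routine.

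(a) Let $F(x,u)=(x+2u)/3$ on $[0,1]$, with Bernoulli$(\theta)$ shocks and $\theta\in\{1/3,2/3\}$. After an affine change of log capital, this is the growth model with log utility, full depreciation, Cobb–Douglas exponent $1/3$ and two productivity levels.

Under $\psi^*$ the ternary digits are IID, equal to two with probability $\theta$ and zero otherwise. The two stationary distributions are thus mutually singular. Every finite shock sequence has positive probability under both models, so the two output laws of a halting procedure are mutually absolutely continuous. This proves the first claim.

The cell $B_k$ determines the first $m:=\lfloor(k-1)/2\rfloor$ ternary digits of $Y$. Let $\mathcal K>0$ be the relative entropy between the two shock distributions. Let $n$ be the number of shocks used, and suppose that $\mathbf En<\infty$. By Wald's identity, the relative entropy between the two laws of the run is $\mathcal K\,\mathbf En$. That between the laws of the digits is $m\mathcal K$. The data processing inequality gives $\mathbf En\ge m$.

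(b) On $\{0,1,\ldots\}$, let $F(0,u)=u$ and $F(x,u)=x-1$ for $x\ge1$. For $m\ge0$, let $\nu_m=(\delta_0+\delta_m)/2$. Each model is globally stable, with $\psi^*\{0\}=(1+m/2)^{-1}$.

Under $\nu_0$, there is an $n$ such that a perfect sampler prints $B_1=\{0\}$ within $n$ shocks with probability at least $1/2$. Under $\nu_m$ it does so with probability at least $2^{-n-1}$. For large $m$, this exceeds $\psi^*\{0\}$.

(c) On the same space, let $F(0,0)=0$, $F(x,0)=x+1$ for $x\ge1$, and $F(x,1)=1$. If the shock is always zero, the unique stationary distribution is $\delta_0$. If it is a fair coin, the unique stationary distribution gives mass $2^{-j}$ to each $j\ge1$. The latter law supplies a dominator for both models.

In the first model, a perfect sampler prints $\{0\}$ after finitely many zero shocks. It does so with positive probability in the second model too, which is a contradiction.

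(d) Let $\lambda$ be uniform on $[0,1]$. Consider the kernel $Q(x,\cdot)=\lambda$ together with the kernels

$$Q_z(x,\cdot)=|x-z|\,\lambda+(1-|x-z|)\,\delta_z\qquad(z\in[0,1]).$$

Each $Q_z$ is globally stable with limit $\delta_z$. It is represented by the rule that sends $x$ to $U'$ if $U<|x-z|$ and to $z$ otherwise, for independent uniforms $U$ and $U'$. This rule admits enclosures satisfying assumption 2.1.

Run a proposed sampler under $Q$. Only countably many states are queried with positive probability. As $B_3$ has diameter at most $1/4$, there is a $z$ that is almost surely never queried and lies outside $B_3$ with positive probability. Under $Q_z$, a run with queries $x_1,\ldots,x_n\ne z$ has at least $\prod_i|x_i-z|>0$ times its likelihood under $Q$. So $B_3$ also misses $z$ with positive probability under $Q_z$, although the stationary distribution is $\delta_z$. ∎

## 6. Conclusion

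For stable models on locally compact spaces with convergent enclosures, the only obstacle to perfect sampling is stationary mass whose distance from the origin cannot be bounded. Once a stochastic bound can be simulated, a qualitative stability theorem is enough to eliminate burn-in. The paths of the model need not coalesce, contract or regenerate.

Two questions remain. One is to find structure under which the brackets can be computed cheaply in high dimension. The other is to treat state spaces that are not locally compact, where bounded sets need not have finite covers by small cells.
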